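# Signal Recovery With Multistage Tests That Remember Only a Few Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage tests are considered that take at most $B$ observations per stage and carry one of only $M$ labels from each stage to the next. For two simple hypotheses with finite Kullback-Leibler divergences and $M\ge3$, it is shown that the optimal expected sample size, in the class of all sequential tests with error probabilities $\alpha$ and $\beta$, is asymptotically attainable under both hypotheses if and only if $MB\gg\log|\log(\alpha\wedge\beta)|$. The two error probabilities may decay at arbitrary rates. Different criteria are obtained for two labels, and for one label, which is the case of Sequential Thresholding. For a Gaussian mean, the exact order of the smallest relative excess is found as a function of both $M$ and $B$, and it exhibits a phase transition. Finally, in signal recovery with at most $u$ signals and at most $m-l$ noises, asymptotic optimality uniformly in the number of signals is shown to be possible if and only if $MB\gg\log\log(u\wedge(m-l))$.

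## I. Introduction

After each group of observations, a multistage test either stops or carries a summary of the data into the next stage. In Lorden's 3-Stage Test [2] and in the General Multistage Test of Xing and Fellouris [1], this summary is the log-likelihood ratio, a real number. Sequential Thresholding (ST) [3] carries nothing. These two extremes are compared in [1], where keeping the data is shown to improve ST substantially under the alternative. This comparison leads to our question: *how much must a multistage test remember in order to be asymptotically optimal?* In signal recovery the summary must be stored for every stream, whereas the stage index is shared by all streams and is essentially free.

The first goal of this work is to answer the question for the binary testing problem. We show that, with at least three labels, the answer depends only on the product of the number of labels and the maximum stage size. The threshold is the logarithm of the optimal sample size. With one or two labels a different obstruction appears, which we also determine.

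The second goal is to measure the loss above this threshold. For a Gaussian mean, with optimal sample sizes of order $b$, the smallest relative excess is of exact order
$$\min\Big\{\Big(\frac{\log b}{MB}\Big)^{1/2},\ \Big(\frac{\log b}{M\sqrt B}\Big)^{2/3}\Big\}.$$
The third goal is to obtain the exact memory requirement for the high-dimensional optimality criterion of [1].

When $B=1$, our tests are the time-varying finite-memory machines of Cover [4]. Cover showed that four states suffice for vanishing error probabilities, and Koplowitz [5] showed that three are necessary and sufficient. Time-invariant machines were studied by Hellman and Cover [6]; see [7] for a survey. For the equivalent tandem networks with one-bit messages, the Bayesian error decays subexponentially [8]. Wu, Wang and Deng [9] use finite-state Gaussian tests to relate the memory of a streaming estimator to its reliability. In these works the memory is updated after every observation. Memory limits between batches have been considered for bandits in [10]. To our knowledge, the trade-off between memory and stage size for the optimal expected sample size has not been determined before. Our constructions use Cover's idea of counting runs and Page's CUSUM recursion [11].

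Section II formulates the problem, Section III contains the results on binary testing, and Section IV describes the proposed tests. Section V treats signal recovery and Section VI concludes. The longer proofs are in Appendices A–C.

For positive sequences, $x\sim y$, $x\ll y$ and $x\gtrsim y$ mean that $x/y\to1$, $x/y\to0$ and $\liminf x/y\ge1$, respectively, and $x\asymp y$ means that $x/y$ is bounded away from $0$ and $\infty$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Problem formulation

Let $X_1,X_2,\dots$ be iid with density $f_0$ under $\mathsf P_0$ and $f_1$ under $\mathsf P_1$. Set $Z_j=\log(f_1/f_0)(X_j)$ and $\Lambda_n=Z_1+\dots+Z_n$. Our only standing assumption is that
$$I_0\equiv-\mathsf E_0[Z_1]\in(0,\infty),\qquad I_1\equiv\mathsf E_1[Z_1]\in(0,\infty).$$
A test has a sample size $T$ and a decision $D\in\{0,1\}$. It belongs to $\mathcal E(\alpha,\beta)$ if $\mathsf P_0(D=1)\le\alpha$ and $\mathsf P_1(D=0)\le\beta$. We write
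$$a=|\log\alpha|,\qquad b=|\log\beta|,\qquad L_0=b/I_0,\qquad L_1=a/I_1 .$$
As $\alpha,\beta\to0$, the smallest value of $\mathsf E_i[T]$ in $\mathcal E(\alpha,\beta)$ is $\sim L_i$ [12, Ch. 3]. A sequence of tests in $\mathcal E(\alpha,\beta)$ is *asymptotically optimal under $H_i$* if $\mathsf E_i[T]\sim L_i$.

**Definition II.1.** An *$(M,B)$-test* has deterministic stage sizes $k_1,k_2,\ldots\le B$. At the end of stage $t$ it either stops with a decision or continues with one of $M$ labels. This choice may depend only on $t$, the previous label, the $k_t$ new observations, and fresh independent randomization.

Thus ST is a $(1,\infty)$-test. All limits below are taken along an arbitrary sequence $(\alpha,\beta,M,B)$ with $\alpha,\beta\to0$.

## III. Binary testing with limited memory

### A. Three or more labels

**Theorem III.1.**

(i) If a sequence of $(M,B)$-tests is asymptotically optimal under $H_0$, then $MB\gg\log b$.

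(ii) If $M\ge3$ and $MB\gg\log b$, then such a sequence exists, and it can be chosen with $T\le(a\vee b)^C$.

(iii) If $M\ge3$, asymptotic optimality under both hypotheses is attainable if and only if $MB\gg\log(a\vee b)$.

Statements (i) and (ii) also hold with $H_1$ and $a$ in place of $H_0$ and $b$.

*Proof:* See Appendix A for sufficiency and Appendix B for necessity. ∎

**Remark:** The idea behind (i) is the following. Under $\mathsf P_0$, the conditional probability of accepting is a martingale. For the test to be efficient, its relative increments must imitate the centered log-likelihood ratio, scaled by $-1/K$, for every $K$ in a polynomially wide range. One label can do so only on an interval of $\log K$ of length $o(B)$.

### B. One or two labels

**Theorem III.2.** Suppose that $L_0/L_1\to r\in[0,1]$. Asymptotic optimality under both hypotheses is attainable

(i) with $M=2$ and $r=0$, if and only if $B\gg\log a$;

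(ii) with $M=2$ and $r>0$, if and only if $B\gtrsim L_0$;

(iii) with $M=1$ and $B=\infty$, if and only if $r\in\{0,1\}$.

*Proof:* See Appendices A and B. ∎

**Remark:** The case $r>1$ follows by symmetry. When $a\asymp b$, a third label reduces the required stage size from the order of $b$ to just above $\log b$. When $b\ll a$ and the stage sizes are unrestricted, discarding all past data costs nothing to first order.

### C. A Gaussian example

Consider testing $N(-\eta,1)$ against $N(\eta,1)$, so that $I_0=I_1\equiv I$ and $Z_1$ has variance $\sigma^2=2I$. Set
$$\varepsilon_*\equiv\min\Big\{\Big(\frac{\log b}{MB}\Big)^{1/2},\ \Big(\frac{\log b}{M\sqrt B}\Big)^{2/3}\Big\}.$$

**Theorem III.3.** Suppose that $M\ge3$, $a\asymp b$, $\varepsilon_*\to0$, and $\varepsilon_*\ge b^{-1/2+\gamma}$ for some fixed $\gamma>0$. Then
$$\inf\ \max_{i\in\{0,1\}}\Big(\frac{\mathsf E_i[T]}{L_i}-1\Big)\asymp\varepsilon_*,$$
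where the infimum is over all $(M,B)$-tests in $\mathcal E(\alpha,\beta)$.

*Proof:* See Appendix C. ∎

**Remark:** The transition occurs at $M\asymp B\log b$. Below it, the order of the loss depends on $MB$. Above it, the order depends on $M\sqrt B$, so that memory is the more valuable resource.

## IV. The proposed tests

### A. Attempts

An *attempt of type $i$ and level $x$* is a run of stages on fresh data, of deterministic length, that ends in success or failure and satisfies $\mathsf P_{1-i}(\text{success})\le e^{-x}$.

**Lemma IV.1 (efficient attempts).** For all $\varepsilon\in(0,1)$ and $q\ge1$ there is a $C$ with the following property. If $\bar x\ge C$ and $w\in\mathbb N$ satisfies $wB\ge C\log\bar x$, then there is a $k\le B$ such that, for each $i$ and each $x\in[\bar x^{1/3},\bar x]$, some attempt of type $i$ and level $x$

- has stages of size $k$, and uses $w$ labels and one further label, "failed";
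- has length at most $(1+\varepsilon)x/I_i$;
- fails with $\mathsf P_i$-probability at most $\bar x^{-q}$.

**Lemma IV.2 (slow attempts).** There is a $C_0\ge1$ such that, for all $x\ge2$, some attempt of type 0 and level $x$ has stages of size one, three labels, length at most $x^{C_0}$, and $\mathsf P_0$-probability of failure at most $1/2$.

*Proof:* See Appendix A for both lemmas. ∎

### B. Description and error control

Let $N=\lceil2a\rceil+3$. The test runs type-0 attempts $A_1,\dots,A_N$, where $A_j$ has level $x_j=b+2\log(j+1)$. It accepts $H_0$ at the first success and rejects $H_0$ if all attempts fail. One type-1 attempt $A^*$ of level $a+1$ may be inserted, and its success leads to rejection.

Each of $A_2,\dots,A_N$ will fail with $\mathsf P_0$-probability at most $1/2$. Hence
$$\mathsf P_1(D=0)\le\beta\sum_{j\ge1}(j+1)^{-2}\le\beta,\qquad \mathsf P_0(D=1)\le\alpha/e+2^{-(N-1)}\le\alpha .$$

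We use three designs.

1. *One-sided design.* $A_1$ is efficient, the other attempts are slow, and $A^*$ is omitted.
2. *Asymmetric design, for $b\ll a$.* All attempts are efficient, and $A^*$ follows $A_J$, where $J=\lceil\log(a/b)\rceil$.
3. *Balanced design, for $a\asymp b$.* A *pilot*, which is a type-0 attempt of level $\sqrt b$, is run first and makes no decision. If it succeeds, $A_1$ is run, and otherwise $A^*$ is run. These two attempts occupy the same stages and use disjoint sets of $w=\lfloor(M-1)/2\rfloor$ labels. The common label "failed" is also used to wait for the longer one to end. Efficient attempts $A_2,\dots,A_N$ follow.

## V. High-dimensional testing

As in [1, Section VI], the same test is applied to $m$ independent streams. The number of signals $s$ is known to lie in $[l,u]$, where $u\to\infty$ and $m-l\to\infty$. It is shown there that control of the two familywise error probabilities at fixed levels is equivalent to membership in a class $\mathcal E(\alpha_m,\beta_m)$ with
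$$a\sim\log(m-l),\qquad b\sim\log u .$$
It is also shown that the optimal expected average sample size is $\sim(1-s/m)L_0+(s/m)L_1$, uniformly in $s$. A sequence of tests that attains this uniformly in $s\in[l,u]$ is called *asymptotically optimal in the high-dimensional sense*.

**Theorem V.1.** If $M\ge3$, there are $(M,B)$-tests that are asymptotically optimal in the high-dimensional sense if and only if
$$MB\gg\log\log\big(u\wedge(m-l)\big).$$

*Proof:* We may argue along subsequences. For necessity, take $s=l$ and a subsequence along which the term with index $i$ makes up at least half of $(1-s/m)L_0+(s/m)L_1$. Since both $\mathsf E_0[T]\gtrsim L_0$ and $\mathsf E_1[T]\gtrsim L_1$, optimality forces $\mathsf E_i[T]\sim L_i$. Theorem III.1(i) then gives the condition.

For sufficiency, suppose first that $u\le\sqrt m$. Theorem III.1(ii) gives $\mathsf E_0[T]\sim L_0$ and $(s/m)\mathsf E_1[T]\le m^{-1/2}(\log m)^C\to0$. The case $m-l\le\sqrt m$ is symmetric. Otherwise $a\asymp b\asymp\log m$, and Theorem III.1(iii) applies. ∎

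**Remark:** With $B=1$, the necessary and sufficient number of bits per stream is $\log_2\log\log(u\wedge(m-l))$ plus any quantity tending to infinity. Two bits suffice exactly when $B\gg\log\log(u\wedge(m-l))$. In sparse problems, neither requirement depends on $m$.

## VI. Conclusions and open problems

We have determined how much a multistage test must remember in order to match the optimal sequential test, and how memory can be exchanged for larger stages. Three problems remain open: the exact constant in Theorem III.3, the behavior when $\varepsilon_*$ is of order $b^{-1/2}$ or smaller, and the extension to composite hypotheses.

## Appendix A. Proofs for the proposed tests

*Proof of Lemma IV.1:* We treat type 0. The constants can be chosen to serve both types.

Fix a small $\delta>0$. Quantize the observations into $d$ cells so that each divergence decreases by at most $\delta$. Call a block of $k$ observations *good* if its quantized log-likelihood ratio is at most $-(I_0-2\delta)k$. By Markov's inequality and the Chernoff bound,
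$$\mathsf P_1(\text{good})\le e^{-(I_0-2\delta)k},\qquad\mathsf P_0(\text{not good})\le e^{-ck}.$$
Let $g=\lceil1/\delta\rceil$. An *epoch* consists of $gv$ blocks, and it fails if $v$ of them are not good. Counting such blocks requires $v$ labels. If $\delta$ is small and $k\ge k_0$ for a large constant $k_0$, then
$$\mathsf P_0(\text{epoch fails})\le(eg\,e^{-ck})^v\le e^{-ckv/2},$$
$$\mathsf P_1(\text{epoch does not fail})\le2^{gv}e^{-(I_0-2\delta)k(g-1)v}\le e^{-gvkI_0/(1+\varepsilon/2)}.$$
The attempt consists of $\lceil(1+\varepsilon/2)x/(gvkI_0)\rceil$ epochs and succeeds if none fails, so it has level $x$.

Set $C_1=2(q+2)/c$ and $v=\lceil C_1(\log\bar x)/k\rceil$. If $B\ge k_0$, take $k=B\wedge\lceil C_1\log\bar x\rceil$ and make each block a stage. Then $v\le w$ for $C\ge C_1$. If $B<k_0$, take blocks of size $k_0$ and stages of size one, and store also the cell counts of the current block. This requires $v(k_0+1)^d$ labels, which is at most $w$ for large $C$.

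In both cases an epoch has length $O(\log\bar x)$, which gives the bound on the length. The failure probability is $O(\bar x\cdot\bar x^{-q-2})$. ∎

*Proof of Lemma IV.2:* Let $p_i=\mathsf P_i(Z_1>0)$, so that $p_1>p_0>0$. Take $\lceil x/p_1^k\rceil$ blocks of length $k=\lceil\log(4x)/\log(p_1/p_0)\rceil$. The attempt fails if in some block every $Z_j$ is positive, which can be checked with three labels. The length is polynomial in $x$, and
$$\mathsf P_1(\text{success})\le(1-p_1^k)^{x/p_1^k}\le e^{-x},\qquad\mathsf P_0(\text{failure})\le2x(p_0/p_1)^k\le1/2 .\qquad∎$$

*Proof of sufficiency in Theorems III.1 and III.2:* It suffices to obtain $\limsup\mathsf E_i[T]/L_i\le1+O(\varepsilon)$ for each fixed $\varepsilon$, along subsequences on which $a/b$ converges in $[0,\infty]$. Unless stated otherwise, Lemma IV.1 is used with $q=4$, $w=M-1$ and $\bar x=x$.

*One-sided design.* Take $q=C_0$. Then $T\le(a\vee b)^C$ and
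$$\mathsf E_0[T]\le(1+\varepsilon)x_1/I_0+b^{-C_0}\sum_{j\ge2}2^{2-j}x_j^{C_0}=(1+\varepsilon)L_0+O(1).$$
This proves Theorem III.1(ii).

*Asymmetric design.* The total length is $O(a^2)$. Under $\mathsf P_0$, attempt $A_j$ is reached with probability at most $b^{-4(j-1)}$, and $A^*$ with probability at most $b^{-4J}\le a^{-2}$. Hence $\mathsf E_0[T]\le(1+\varepsilon)L_0+O(1)$.

The first $J$ attempts have total length $O(J(b+\log J))=o(a)$. Since $A^*$ fails with $\mathsf P_1$-probability at most $a^{-4}$, we get $\mathsf E_1[T]\le(1+\varepsilon+o(1))L_1$.

This design needs only $M\ge2$ and $MB\gg\log a$. If $M=1$ and $B=\infty$, let each attempt be a single stage of size $\lfloor(1+\varepsilon)x/I_i\rfloor$, with threshold $-x$ or $x$ for the log-likelihood ratio. Its failure probability is exponentially small in $x$, so the same bounds hold.

*Balanced design.* Use $w=\lfloor(M-1)/2\rfloor\ge M/4$ and $\bar x=x_1\vee(a+1)$ for the pilot, $A_1$ and $A^*$. Under $\mathsf P_i$, with probability $1-O(b^{-4})$, the pilot selects the attempt of type $i$ and that attempt succeeds. The total length is $O(b^2)$, so $\mathsf E_i[T]\le(1+\varepsilon)L_i+O(\sqrt b)$. Together with the asymmetric design and its mirror image, this proves sufficiency in Theorem III.1(iii).

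Two cases remain. In each we replace the pilot, $A_1$ and $A^*$ by stages that keep the false acceptance and false rejection probabilities below $e^{-x_1}$ and $e^{-a-1}$, and that fail to make the correct decision with probability $O(b^{-4})$.

*The case $M=1$, $r=1$.* Use one stage of size $\lfloor(1+\varepsilon)L_0\rfloor$ with thresholds $-x_1$ and $a+1$.

*The case $M=2$, $r>0$, $B\gtrsim L_0$.* Let $\mathcal C$ be the Chernoff information, and fix $\delta\in(0,\varepsilon)$ with $2\delta I_0<\varepsilon\mathcal C$. A first stage of size $\lceil\varepsilon L_0\rceil$ records whether its log-likelihood ratio is nonpositive. A second stage has size $k=\lfloor(1-\delta)L_0\rfloor$ and log-likelihood ratio $\Lambda'$.

We accept if the first ratio was nonpositive and $\Lambda'\le-(1-\delta)I_0k$. Under $\mathsf P_1$ this has probability at most $e^{-\varepsilon\mathcal CL_0-(1-\delta)I_0k}\le e^{-x_1}$. If $\Lambda'\ge(1-\delta)I_1k$, we run an efficient type-1 attempt with $w=1$ and level $a+1-(1-\delta)I_1k\ge\delta a$, and reject on success. In all other cases we wait with the label "failed". Under $\mathsf P_i$, the correct decision is made by time $(1+O(\varepsilon))L_i$ with the required probability. ∎

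## Appendix B. Proofs of the lower bounds

### 1. A martingale identity

Fix a test, a time $n$ at which stage $t_*$ ends, and the event $A=\{T\le n,D=0\}$. Let $S_t$ be the *state* after stage $t$, which is a label, "accepted", or "rejected". Let $\mathsf P$ be a law under which the stages are independent and $\mathsf P(A)>0$. Let $\xi_t$ be a bounded or Gaussian function of the data in stage $t$, with mean zero.

Let $h_t(s)$ be the $\mathsf P$-probability of $A$ when the test is started from state $s$ after stage $t$. At each time at most $M+1\le2M$ states have $h_t(s)>0$. If $h_{t-1}(s)>0$, let $Y_{t,s}=h_t(S_t)/h_{t-1}(s)$, with stage $t$ started from $s$. Then $\mathsf E[Y_{t,s}]=1$.

For $K\ge2$ set
$$\mu_t=\mathsf E[e^{-\xi_t/(K-1)}]\ge1,\qquad y_t=e^{-\xi_t/(K-1)}/\mu_t,\qquad d\tilde{\mathsf P}=\prod_ty_t\,d\mathsf P .$$
Then $R_t=h_t(S_t)/(\mathsf P(A)\,y_1\cdots y_t)$ is a $\tilde{\mathsf P}$-martingale with mean one. Since $e^{\xi_t}=(\mu_ty_t)^{-(K-1)}$ and $1_A=h_{t_*}(S_{t_*})^K$,
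$$\mathsf E\big[e^{\sum_t\xi_t};A\big]=\mathsf P(A)^K\prod_t\mu_t^{-(K-1)}\ \tilde{\mathsf E}[R_{t_*}^K].\tag{1}$$
Define the *defect* $d_{t,s}(K)=\log\tilde{\mathsf E}[(Y_{t,s}/y_t)^K]$, which is nonnegative by Jensen's inequality. Successive conditioning and a direct computation give
$$\log\tilde{\mathsf E}[R_{t_*}^K]\ge\sum_t\min_sd_{t,s}(K),\qquad\mathsf E[e^{\xi_t}Y_{t,s}^K]\le e^{d_{t,s}(K)}.\tag{2}$$

**Lemma B.1.** If $R\ge0$, $\mathsf E[R]=1$, $K\ge2$ and $\log\mathsf E[R^K]\le\tau\le K$, then $K\,\mathsf E|R-1|\le11(\tau+\sqrt\tau)$.

*Proof:* Let $R'=Re^{-\tau/K}$. The function $x^K-1-K(x-1)$ is nonnegative for $x\ge0$ and at least $K^2(x-1)^2/4$ for $x\ge1$. Its expectation at $R'$ is at most $\tau$. Hence $K\mathsf E(R'-1)^+\le2\sqrt\tau$, and so $K\mathsf E(R-1)^+\le2e\sqrt\tau+(e-1)\tau$. Finally, $\mathsf E|R-1|=2\mathsf E(R-1)^+$. ∎

We now drop the indices $t,s$. By Lemma B.1 under $\tilde{\mathsf P}$, the bound $d(K)\le\tau\le K$ implies
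$$\mathsf E|K(Y-1)+\xi|\le11(\tau+\sqrt\tau)+\mathsf E|K(y-1)+\xi|.\tag{3}$$
If the right side of (3) is at most $\Delta$ at two values $K_1<K_2$, then the triangle inequality gives
$$(1-K_1/K_2)\,\mathsf E|\xi|\le2\Delta,\qquad K_2\,\mathsf E|Y-1|\le\mathsf E|\xi|+\Delta.\tag{4}$$

### 2. Proof of Theorem III.1(i)

**Proposition B.2.** For every $C$ there is a $c>0$ such that, for every $h>0$ and all large $n$, any $(M,B)$-test with $MB\le C\log n$ and $\mathsf P_0(T\le n,D=0)\ge h$ satisfies $\mathsf P_1(D=0)\ge e^{-(I_0-c)n}$.

This implies the theorem. Indeed, suppose that $MB=O(\log b)$ along a subsequence, and take $n=\lfloor(1+2\delta)L_0\rfloor$ with $\delta<1/2$. Asymptotic optimality and Markov's inequality give $\mathsf P_0(T\le n,D=0)\ge\delta$ eventually. Then $b\le(I_0-c)n$, which is false for small $\delta$.

*Proof of Proposition B.2:* Decreasing $n$ by less than $B$, we may assume that a stage ends at $n$.

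*Step 1: truncation.* Call $X_j$ an *outlier* if $|Z_j|>z\equiv n^{1/8}$. Under $\mathsf P_0$, the sum of $|Z_j|$ over the outliers has mean $o(n)$. Condition on the positions and values of the outliers. With probability at least $h/4$, this sum is $o(n)$ and the conditional probability of $A$ is at least $h/2$. Fix such a realization, and let $\mathsf P$ be the conditional law.

The remaining observations are iid, and their density is at least $f_0$ on $\{|Z|\le z\}$. Their $Z_j$ have mean $-I'$, where $I'\to I_0$. Let $\xi_t$ be the sum of $Z_j+I'$ over the non-outliers in stage $t$. Then $\Lambda_n\ge\sum_t\xi_t-I_0n-o(n)$. Since $\mathsf P_1(A)=\mathsf E_0[e^{\Lambda_n};A]$, it suffices to show, uniformly in the realization, that
$$\log\mathsf E[e^{\sum_t\xi_t};A]\ge cn .$$
There are at most $n/z$ outliers, so the *clean* stages, which contain none, have total size $n-o(n)$.

We take $K\in[n^{1/3},n^{2/3}]$. Since $|\xi_t|\le2Bz$ and $(Bz)^2/K\to0$, Taylor's formula shows that $(K-1)\log\mu_t$ and $K(y_t-1)+\xi_t$ tend to zero uniformly.

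*Step 2: one state serves few values of $K$.* We claim that for every $\eta>0$ there is an $\varepsilon\in(0,1)$ such that, for large $n$, any clean stage of size $k$ and any state satisfy
$$d(K_1)\le\varepsilon k\ \text{ and }\ d(K_2)\le\varepsilon k\quad\Longrightarrow\quad\log(K_2/K_1)\le\eta k.\tag{5}$$

Let $\varphi(\theta)=-\log\mathsf E_0[e^{\theta Z_1}]$. It is strictly concave on $[0,1]$, with $\varphi(0)=0$ and $\varphi'(0+)=I_0$. The density $f_\theta=f_0e^{\theta Z+\varphi(\theta)}$ has divergence $\varphi-\theta\varphi'$ from $f_0$, and divergence $\varphi+(1-\theta)\varphi'<I_0$ from $f_1$. Fix $\theta>0$ so that the former is below $\eta/4$, and then $c_1>0$ so that the latter is below $I_0-2c_1$.

Let $H$ be the event that $k$ observations contain no outlier and satisfy
$$\sum\log(f_\theta/f_0)\le\eta k/3,\qquad\sum\log(f_\theta/f_1)\le(I_0-c_1)k .$$
By the law of large numbers and $k\ll z$, we have $\mathsf P_\theta(H)\ge3/4$ for $k\ge k_1$. The constant $k_1$, which we enlarge below, does not depend on $\varepsilon$.

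Suppose that $k\ge k_1$ and that (5) fails. By (4), $K_2\mathsf E|Y-1|\le Ck$. Markov's inequality then gives
$$\mathsf P\big(Y<1-c_1k/(4K_1)\big)\le Ce^{-\eta k}.$$
On $H$ we have $d\mathsf P_\theta\le e^{\eta k/3}d\mathsf P$. Thus, for large $k_1$, the event $F=H\cap\{Y\ge1-c_1k/(4K_1)\}$ has $\mathsf P_\theta(F)\ge1/2$. On $F$ we have $Y^{K_1}\ge e^{-c_1k/2}$, so
$$\mathsf E[e^\xi Y^{K_1}]\ge e^{I'k-c_1k/2}\,\mathsf P_1(F)\ge\tfrac12e^{(I'-I_0+c_1/2)k}\ge e^{c_1k/4}.$$
This contradicts (2) if $\varepsilon<c_1/4$.

Suppose next that $k<k_1$. By Jensen's inequality, $\mathsf E|\xi|\ge\frac12\mathsf E_0|Z_1+I_0|>0$ for large $n$. We may take $\Delta=11(\varepsilon k_1+\sqrt{\varepsilon k_1})+o(1)$ in (4), which gives $K_2/K_1\le e^\eta$ for small $\varepsilon$. This proves (5).

*Step 3: averaging.* Take $\eta=1/(12C)$, with $C$ as in the proposition, and let $\log K$ be uniform on $[\frac13\log n,\frac23\log n]$. For a clean stage, (5) shows that the set of $\log K$ with $\min_sd_{t,s}(K)\le\varepsilon k_t$ has measure at most $2M\eta B\le\frac16\log n$. This is half of the range. Hence some $K$ satisfies
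$$\sum_t\min_sd_{t,s}(K)\ge\varepsilon n/2-o(n).$$
The first two factors on the right of (1) are $e^{-o(n)}$, so (1) and (2) complete the proof. ∎

### 3. Necessity in Theorem III.2

Part (i) follows from Theorem III.1(i). Let $r>0$, and consider tests that are asymptotically optimal under both hypotheses.

By a change of measure and the law of large numbers, an event that depends on $n=O(b)$ observations and has $\mathsf P_i$-probability bounded away from zero satisfies
$$\mathsf P_{1-i}(\text{event})\ge e^{-I_in-o(b)}.\tag{6}$$
It follows that $T/L_i\to1$ in $\mathsf P_i$-probability. Choose $n_i\sim L_i$ with $\mathsf P_i(T\le n_i,D=i)\to1$.

Consider a stage that ends at a time $\nu\asymp b$ with $\nu\le n_0\wedge n_1$, and let $S$ be the state at that time. Say that a label has *type $i$* if the test, started from it, selects $H_i$ by time $n_i$ with $\mathsf P_i$-probability at least $1/2$. Applying (6) to the observations after $\nu$ and using the error constraints, we find that a label $s$ of type $i$ satisfies
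$$\mathsf P_{1-i}(S=s)\le e^{-I_i\nu+o(\nu)}.\tag{7}$$

*Some label has neither type.* Otherwise, consider the test of size $\nu$ that selects $H_0$ when $S$ is "accepted" or a label of type 0. By (7) and the error constraints, both its error probabilities are at most $e^{-(I_0\wedge I_1)\nu+o(\nu)}$. By Chernoff's theorem [13, Corollary 3.4.6], their sum is at least $e^{-\mathcal C\nu-o(\nu)}$. This is a contradiction, since $\mathcal C=\max\varphi<I_0\wedge I_1$.

For (ii), suppose that $B\le(1-2\delta)L_0$ along a subsequence. Then a stage ends at some $\nu\in[\delta L_0,(1-\delta)L_0]$. Under each $\mathsf P_i$, the state $S$ is a label of type $i$ with probability tending to one. By (7), this requires a different label for each $i$. A third label is therefore needed.

For (iii), let $r\in(0,1)$, and let $\nu$ be the last time up to $n_0$ at which a stage ends. Then $\nu\sim L_0$. Under $\mathsf P_1$ the test continues past $\nu$ with probability tending to one, so some label has type 1. A second label is therefore needed. ∎

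## Appendix C. Proof of Theorem III.3

The definition of $\varepsilon_*$ is equivalent to
$$\max\{(\varepsilon_*B)^2,(\varepsilon_*B)^{3/2}\}=B\log b/M.\tag{8}$$
With the lower bound on $\varepsilon_*$, this gives $B\ll b$ and $\varepsilon_*B\ll\sqrt b$. For a stage of size $k$, let $\xi$ be its log-likelihood ratio plus $Ik$. Under $\mathsf P_0$, $\xi\sim N(0,\sigma^2k)$.

### 1. Upper bound

Let $\tau=C_1\varepsilon_*B$ with $C_1$ large, and set
$$\Delta=\tau\vee\sqrt\tau,\qquad w=\lfloor(M-1)/2\rfloor,\qquad\theta=\frac{\tau}{(\sigma^2+1)B}.$$
In each stage, of any size $k\le B$, round $\xi-\tau$ to a point $G$ of $\Delta\mathbb Z$. Round downward if $\tau\ge1$, and to one of the two neighboring points, randomly and without bias, if $\tau<1$. Starting from $V=0$, update $V\leftarrow(V+G)^+$, and declare failure once $V\ge w\Delta$. This uses $w$ labels besides "failed".

Using Hoeffding's lemma for the random rounding, we obtain
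$$\mathsf E_0[e^{\theta G}]\le1,\qquad\mathsf E_1[e^{-G}]\le e^{2\tau-Ik}.$$
By (8), $6\log b\le\theta w\Delta=O(\log b)$ for large $C_1$. In particular, $w\Delta=O(\varepsilon_*b)$. Ville's inequality and a union bound over starting stages show that failure within $O(b)$ stages has $\mathsf P_0$-probability $O(b^{-5})$.

If there is no failure, then $\sum G<w\Delta$. For $n=O(b)$ observations in at most $n/B+2$ stages, this has $\mathsf P_1$-probability at most
$$\exp\{w\Delta+2\tau(n/B+2)-In\}=e^{-In+O(\varepsilon_*b)}.$$
Thus every level $x=O(b)$ is attained with length $x/I+O(\varepsilon_*b)$, and the same holds for type 1 by symmetry. Two short stages are allowed, so $A_1$ and $A^*$ can share their stages. The balanced design with these attempts gives $\mathsf E_i[T]\le L_i+O(\varepsilon_*b)$.

### 2. Lower bound

Suppose that $\mathsf E_0[T]\le(1+c_0\varepsilon_*)L_0$ along a subsequence, for a small constant $c_0$. Let $n$ be the last time up to $(1+2c_0\varepsilon_*)L_0$ at which a stage ends. Then $n\sim L_0$, and Markov's inequality gives $\mathsf P_0(A)\ge1/n$.

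Merge consecutive stages so that all sizes lie in $[B,2B)$, except possibly the last. We use Appendix B.1 with $\mathsf P=\mathsf P_0$ and $K\in[n^{1/2},n^{1/2+\gamma/3}]$. Since $(K-1)\log\mu_t=\sigma^2k_t/(2(K-1))$, identity (1) becomes
$$\log\mathsf P_1(A)\ge-In-o(\varepsilon_*n)+\log\tilde{\mathsf E}[R_{t_*}^K].\tag{9}$$

For a small constant $c_1\in(0,1)$, set
$$\tau=c_1\varepsilon_*B,\qquad\rho=\frac{\tau+\sqrt\tau}{\sqrt B},\qquad\ell=10+\lceil1/\tau\rceil,\qquad\kappa=\ell\tau\in[1,1+11\tau].$$
Then $\kappa\ll K$, $B\ell\ll n$ and $\rho\ll\sqrt B$. The constants below do not depend on $c_0$ or $c_1$. Call a state *$K$-tuned* if its defect in the following stage is at most $23\tau$.

*Step 1: a state is tuned only for a set of $\log K$ of diameter at most $C\rho(1+\rho)$.* We have $\mathsf E|K(y-1)+\xi|=O(B/K)=o(\tau)$. So (4) holds with $\Delta=C\rho\sqrt B$, while $\mathsf E|\xi|\asymp\sqrt B$. The first inequality in (4) proves the claim when $\rho$ is below a small constant $\rho_0$.

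Let $\rho\ge\rho_0$. Then $\rho\sqrt B\le C\tau$, and the second inequality in (4) gives
$$p\equiv\mathsf P(Y<1-\tau/K_1)\le CK_1/K_2 .$$
Let $\varsigma$ be the standard deviation of $\xi$, and take $\zeta=C_2\rho$ with $C_2$ so large that $\zeta\ge2$ and $\varsigma\zeta\ge52\tau+2$. Eventually $\zeta\le\varsigma/4$. Also, $\mathsf P(\xi>\varsigma\zeta)\ge e^{-2\zeta^2}$. If $p\le e^{-2\zeta^2}/2$, then
$$\mathsf E[e^\xi Y^{K_1}]\ge\tfrac12e^{\varsigma\zeta-2\zeta^2-2\tau}\ge\tfrac12e^{\varsigma\zeta/2-2\tau}>e^{23\tau},$$
which contradicts (2). Hence $\log(K_2/K_1)\le2\zeta^2+C\le C\rho^2$.

*Step 2: a cheap window needs many tuned states.* Divide the stages into windows of $\ell$ stages. Within a window, renumber the stages and restart the martingale at $R_0=1$ from a state with $h>0$. Call the window *$K$-cheap* if $\log\tilde{\mathsf E}[R_\ell^K]\le\delta\kappa$ for some starting state, where $\delta$ is a small absolute constant. We claim that in this case
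$$\sum_{i<\ell}\#\{K\text{-tuned states at time }i\}\ge c\,\ell^{3/2}(1+\rho)/\rho.\tag{10}$$

Let $G_i=\{|K\log R_i|\le\kappa\}$. Since $\tilde{\mathsf E}[R_i^K]$ is nondecreasing in $i$, Lemma B.1 and Markov's inequality give $\tilde{\mathsf P}(G_i^c)\le44\sqrt\delta$. Moreover,
$$\sum_{i<\ell}\tilde{\mathsf E}\big[R_i^K\big(e^{d_{i+1,S_i}(K)}-1\big)\big]=\tilde{\mathsf E}[R_\ell^K]-1\le\delta\kappa e^\kappa .$$
Using $e^{23\tau}-1\ge\tau e^{22\tau}$ and $\kappa\le1+11\tau$, we get
$$\sum_{i<\ell}\tilde{\mathsf P}(G_i,\ S_i\text{ not tuned})\le\frac{\delta\kappa e^{2\kappa}}{e^{23\tau}-1}\le e^2\delta\ell .$$
So for small $\delta$ the events $E_i=G_i\cap\{S_i\text{ tuned}\}$ satisfy $\sum_{i<\ell}\tilde{\mathsf P}(E_i^c)\le\ell/100$.

Let $F_i=\{|K\log(R_i/R_{i-1})|\le C_3(\tau+\sqrt\tau)\}$. For large $C_3$, Lemma B.1 applied conditionally gives $\tilde{\mathsf P}(E_{i-1}\setminus F_i)\le1/100$. Therefore
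$$\sum_{\ell/2<i<\ell}\tilde{\mathsf P}(E_{i-1}\cap F_i\cap E_i)\ge\ell/3.\tag{11}$$

Fix such an $i$ and a state $s$, and let $U=\xi_1+\dots+\xi_{i-1}$. On $\{S_i=s\}$, the quantity $K\log R_i$ equals $\frac K{K-1}(U+\xi_i)$ plus a constant. Thus, on $E_{i-1}\cap F_i\cap\{S_i=s\}$, the variable $\xi_i$ lies in an interval of length $C\rho\sqrt B$ that is determined by the past. If $\rho\le1$, this interval is within distance $C\sqrt B$ of $x_s-U$, for a constant $x_s$.

Let $\phi$ be the Gaussian density of $\xi_i$ under $\tilde{\mathsf P}$. The density of $U$ is at most $C/\sqrt{B\ell}$. So for $\rho\le1$,
$$\tilde{\mathsf P}(E_{i-1}\cap F_i\cap\{S_i=s\})\le C\rho\sqrt B\cdot\frac C{\sqrt{B\ell}}\int\sup_{|v|\le C\sqrt B}\phi(x+v)\,dx\le\frac{C\rho}{\sqrt\ell}.$$
If $\rho>1$, then $\ell\le13$, and we bound this probability by one. In both cases it is at most $C\rho/((1+\rho)\sqrt\ell)$. Together with (11), this proves (10).

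*Step 3: averaging.* Integrate (10) over $\log K$. By Step 1, the integral of the left side is at most $CM\ell\rho(1+\rho)$. Hence, by (8), the set of $\log K$ for which a given window is cheap has measure at most
$$\frac{CM\rho^2}{\sqrt\ell}\le\frac{CM(\tau^2+\tau^{3/2})}B\le Cc_1^{3/2}\log b .$$
Fix $c_1$ so that this is at most half of $(\gamma/3)\log n$, the length of the range. Then for some $K$ at least half of the windows are not cheap. There are at least $n/(3B\ell)$ windows, so successive conditioning gives
$$\log\tilde{\mathsf E}[R_{t_*}^K]\ge\frac{n}{6B\ell}\,\delta\kappa=\frac{\delta c_1\varepsilon_*n}{6}.$$
By (9) and $\mathsf P_1(A)\le e^{-b}$, for large $b$,
$$b\le\Big(I-\frac{\delta c_1\varepsilon_*}7\Big)(1+2c_0\varepsilon_*)\frac bI .$$
This is false if $c_0<\delta c_1/(14I)$, which completes the proof. ∎
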